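# Partial Means with an Overfitted Generated Regressor: How Many Covariates Can the Generalized Propensity Score Carry?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard estimator of a dose response function fits a normal linear model for the dose, regresses the outcome on the dose and the fitted generalized propensity score, and averages. This paper asks how large the number $p$ of covariates may be when the outcome depends on them in an arbitrary way. If the leverages are nearly equal, the trimmed three-step estimator of Lee (2018) stays centered and asymptotically normal when $p/n$ tends to any limit in $(0,1)$, although the fitted score is then inconsistent. For every design with leverages at most $\kappa<1$, a new estimator attains the one-dimensional rate $n^{-r/(2r+1)}$ without trimming, where $r$ is the smoothness in the dose. As $\kappa\to1$, the logarithm of the minimax constant is asymptotic to $a^2(1-\kappa)^{-2r}/(16r+8)$, where $a$ measures overlap. Uniformly consistent estimation remains possible when $1-\kappa=n^{-o(1)}$. It is impossible, in every design, once $n-p\le n^{1-\epsilon}$.

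## 1 Introduction

This paper concerns continuous treatment effects when the first-step model has a number of parameters comparable to the sample size. The generalized propensity score (GPS) of Hirano and Imbens (2004) is the conditional density of the dose $T$ given the covariates $X$. In practice it usually comes from a normal linear regression of the dose, or its logarithm, on $X$. With $\hat V_i$ the fitted density at the dose $t$, Lee (2018) analyzes the partial mean

$$\hat\theta=\frac1n\sum_{i=1}^n\hat m(t,\hat V_i)\,\pi(\hat V_i),\tag{1}$$

where $\hat m$ is a kernel regression of the outcome on $(T,\hat V)$ and $\pi$ trims small scores. Her Corollary 1 treats a fixed number of covariates, where the first step is negligible because it converges at the root-$n$ rate. Yet unconfoundedness is made credible by including many covariates, and her application already uses 40 together with missing-value dummies. How many can be included? When $p/n$ does not vanish, neither does the error in the generated regressor, so an expansion in that error cannot give the answer.

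Our starting point is an elementary fact. Let $\hat\mu_i$ be the least squares fitted dose and $\ell_i$ the leverage. Given all fitted values, $T_i$ is exactly $\mathcal N(\hat\mu_i,\sigma^2(1-\ell_i))$. Meanwhile, the maximum likelihood estimator of $\sigma^2$ is close to $\sigma^2(1-p/n)$. With equal leverages the two symptoms of overfitting therefore match: the fitted GPS is the correct score for the experiment conditioned on the first step. The conditioned doses are dependent, but we show that localizing at $t$ makes this dependence negligible.

The first set of results is distribution theory. The estimator (1) needs no correction when $p/n\to\kappa_0\in(0,1)$ and the leverages are nearly equal. Overfitting acts on it like including an instrument in the GPS. With unequal leverages, weighting by a leverage-adjusted score is valid.

The second set concerns the untrimmed dose response function. If trimming is removed, the asymptotic variance of (1) becomes infinite at $\kappa_0=1/2$. This barrier is not intrinsic. We expand the inverse score in Chebyshev polynomials, estimate each polynomial without bias, and give each its own bandwidth. The result attains the rate of a randomized experiment for every leverage bound below one. Lower bounds identify the leading term in the logarithm of the minimax constant, and the point at which estimation becomes impossible. For designs with equal leverages, the answer to our question is:

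$$\text{uniformly consistent estimation is possible}\iff n-p=n^{1-o(1)}.$$

We assume no sparsity, no distribution for the covariates, and no smoothness of the outcome in the covariates or the score.

Section 2 defines the model and the estimators. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. All proofs are collected in the Appendix. We write $\phi$ for the standard normal density and w.p.a.1 for "with probability approaching one."

### 1.1 Related Literature

Partial means are due to Newey (1994). The generated regressor theory of Mammen, Rothe and Schienle (2012), Hahn and Ridder (2013) and Lee (2018) requires a consistent first step. So do the debiased methods of Escanciano and Pérez-Izquierdo (2023) and Wu et al. (2026). Doubly robust dose response estimators with bandwidth $h$ ask that the product of two nuisance errors be $o((nh)^{-1/2})$ (Kennedy et al., 2017; Colangelo and Lee, 2020). If the outcome regression cannot be learned, that condition amounts to $p=o(1/h)$. The higher-order method of Bonvini and Kennedy (2022) uses smoothness in the covariates.

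Cattaneo, Jansson and Ma (2019) show that two-step estimators acquire a bias when $p$ is of order $\sqrt n$. For a binary treatment with a logistic score and an unrestricted outcome, Su et al. (2023) reach $p$ of order nearly $n^{2/3}$ and conjecture that nearly linear growth is possible. Wang and Shah (2020) assume sparsity. The proportional-regime analyses of Yadlowsky (2022), Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) use parametric outcome models and assumptions on the covariate distribution. We know of no earlier rate-optimal dose response estimator for a general design with $p\asymp n$ and an unrestricted outcome. Our results are for the normal model and do not settle the logistic conjecture.

Several ingredients are borrowed. Conditioning on the sufficient statistic of an assignment model appears in Rosenbaum (1987) and, for high-dimensional testing, in Huang and Janson (2020). For independent groups it underlies Arkhangelsky and Imbens (2024), the closest precedent for Theorems 1 and 2; see also Altonji and Matzkin (2005). Unbiased estimation of a function of a normal mean by adding imaginary noise is in Stefanski (1989), and corrected inverse probability weights are in McCaffrey, Lockwood and Setodji (2013). Pairing polynomial approximation with moment-matching priors follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our central limit argument adapts Chatterjee (2009) and Nourdin and Peccati (2009).

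## 2 Setup and Estimation

We condition on the covariates. Thus $X$ is a nonrandom $n\times p$ matrix of rank $p<n$ that includes a constant column. The design and the laws below may change with $n$.

**Assumption 1 (Model).**

(i) $T\sim\mathcal N(\mu,\sigma^2I_n)$, where $\mu=X\beta$ and $\sigma\in[\underline\sigma,\bar\sigma]\subset(0,\infty)$.

(ii) Given $T$, the outcomes $Y_i\in[0,1]$ are independent, and the law of $Y_i$ depends on $T$ only through $T_i$.

(iii) The function $m_i(s)=\mathbb E[Y_i\mid T_i=s]$ has $r\ge2$ continuous derivatives, all bounded by $L$. The function $\varsigma_i^2(s)=\mathrm{Var}(Y_i\mid T_i=s)$ is $L$-Lipschitz.

Nothing links the functions $m_i$ across units. Under unconfoundedness, $m_i(s)$ is the mean potential outcome of unit $i$ at dose $s$. Fix a dose $t$. The dose response function at $t$ is

$$\theta=\frac1n\sum_{i=1}^n m_i(t).$$

With i.i.d. units it differs from $\mathbb E[Y(t)]$ by $O_p(n^{-1/2})$. Taking the indicator $\mathbf 1\{Y\le y\}$ as the outcome gives the distribution function of $Y(t)$ at $y$.

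Let $H$ be the projection on the column space of $X$, and put

$$\ell_i=H_{ii},\qquad \hat\mu=HT,\qquad \hat\sigma^2=\|T-\hat\mu\|^2/(n-p).$$

The kernel $k$ is symmetric, twice continuously differentiable, supported on $[-1,1]$, and of order at least $r$. Write $K_h(s)=k(s/h)/h$. The limit distributions use the following conditions.

**Assumption 2 (Leverage, variance, bandwidth).** (i) $\max_i\ell_i\le\kappa$ for a fixed $\kappa<1$. (ii) $\varsigma_i^2(t)$ is bounded away from zero. (iii) $h\propto n^{-\eta}$ with $1/(2r+1)<\eta<1/4$.

The choice $\eta=0.22$ in Lee (2018) is covered. Her estimator, with trimming at the single dose $t$, is as follows.

- *Step 1 (Generated regressor).* Set $\hat V_i=\phi((t-\hat\mu_i)/\hat s)/\hat s$, where $\hat s^2=\|T-\hat\mu\|^2/n$.
- *Step 2 (Regression).* Let $\hat m(t,v)$ be the local linear regression of $Y_i$ on $(T_i,\hat V_i)$ with weights $K_h(T_i-t)K_h(\hat V_i-v)$.
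- *Step 3 (Partial mean).* Compute (1) with $\pi(v)=\mathbf 1\{v\ge c\}$.

Its target is $\theta^*=n^{-1}\sum_i m_i(t)\pi(\hat V_i)$, the part of $\theta$ contributed by the units actually retained. To estimate $\theta$ itself we require overlap.

**Assumption 3 (Overlap).** $|\mu_i-t|\le a\sigma$ for all $i$, where $a>0$ is a known constant.

Let $\mathsf C_m$ be the Chebyshev polynomial of degree $m$. On $[-a,a]$ expand

$$\frac1{\phi(u)}=\sum_{j\ge0}P_j(u),\qquad P_j(u)=c_j\mathsf C_{2j}(u/a).$$

Define the real polynomials $Q_j(z;\tau)=\mathbb E\,P_j(z+\mathrm i\tau\xi)$, where $\xi\sim\mathcal N(0,1)$. The leave-one-out fitted value

$$\tilde\mu_i=\frac{\hat\mu_i-\ell_iT_i}{1-\ell_i}\sim\mathcal N(\mu_i,\sigma^2\tau_i^2),\qquad \tau_i^2=\frac{\ell_i}{1-\ell_i},$$

is independent of $T_i$. Let $\check\sigma$ be $\hat\sigma$ clipped to $[\underline\sigma,\bar\sigma]$, and let $J=\lfloor\log n/\sqrt{\log\log n}\rfloor$. For bandwidths $h_0,h_1,\dots$, the *graded estimator* is

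$$\tilde\theta=\frac1n\sum_{i=1}^nD_i,\qquad D_i=\check\sigma\,Y_i\sum_{j\le J,\ h_j\le1}Q_j\Big(\frac{\tilde\mu_i-t}{\check\sigma};\tau_i\Big)K_{h_j}(T_i-t).\tag{2}$$

Its tuning involves

$$\lambda=\frac1{1-\kappa},\qquad \bar\lambda=\lambda e^{1/\lambda},\qquad \gamma_j=\frac{(a^2/8)^j}{j!}.$$

## 3 Asymptotic Results

### 3.1 Trimmed partial means

To describe the variance of (1), fix $\kappa_0\in(0,1)$ and put $s_0=\sigma\sqrt{1-\kappa_0}$. Draw a unit $I$ uniformly, draw $Y^\dagger$ from the law of $Y_I$ given $T_I=t$, and draw $\xi\sim\mathcal N(0,1)$ independently. Define

$$V^\dagger=\frac1{s_0}\phi\Big(\frac{t-\mu_I-\sigma\sqrt{\kappa_0}\,\xi}{s_0}\Big),\qquad \Sigma_n=\mathbb E\Big[\frac{\pi(V^\dagger)\,\mathrm{Var}(Y^\dagger\mid V^\dagger)}{V^\dagger}\Big]\int k^2 .$$

**Theorem 1 (Three-step estimator).** *Let Assumptions 1 and 2 hold with $r=2$, $k\ge0$ and $\sigma$ fixed. Suppose that $p/n\to\kappa_0\in(0,1)$, that $0<c<\phi(0)/s_0$, that $n^{-1}\sum_i(\mu_i-t)^2=O(1)$, and that*

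$$\max_i|\ell_i-p/n|=o\big((nh)^{-1/2}\big).\tag{3}$$

*Then $\sqrt{nh/\Sigma_n}\,(\hat\theta-\theta^*)\to_d\mathcal N(0,1)$.*

The variance is that of Lee's Theorem 1 with $V^\dagger$ in place of the true score. Here $V^\dagger$ is the GPS that would result from adding an instrument that explains a share $\kappa_0$ of the residual variance of the dose. Smoothness of the second-step regression need not be assumed, because the noise in the first step creates it.

For designs that violate (3), let $\hat f_i$ be the density of $\mathcal N(\hat\mu_i,\hat\sigma^2(1-\ell_i))$.

**Theorem 2 (Leverage-adjusted score).** *Let Assumptions 1 and 2 hold. Let $W_1,\dots,W_n$ be functions of $(\hat\mu,\hat\sigma)$ such that $W_i/\hat f_i(t)$ is uniformly bounded and $n^{-1}\sum_iW_i^2$ is bounded away from zero w.p.a.1. Put $B_i=W_iK_h(T_i-t)Y_i/\hat f_i(t)$. Then*

$$\frac{\sum_i\{B_i-W_im_i(t)\}}{(\sum_iB_i^2)^{1/2}}\to_d\mathcal N(0,1).$$

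The choice $W_i=\mathbf 1\{\inf_{s\in\mathcal T}\hat f_i(s)\ge c\}$ selects a common support for a range of doses $\mathcal T\ni t$. Multiplying it by $\hat f_i(\bar t)$ gives the weight used for the population treated at $\bar t$.

### 3.2 The whole population

**Theorem 3 (Inference without trimming).** *Let Assumptions 1–3 hold, and take $h_j=(2\bar\lambda)^{2j}h$ in (2). Then*

$$\frac{\tilde\theta-\theta}{n^{-1}(\sum_iD_i^2)^{1/2}}\to_d\mathcal N(0,1),$$

*and the denominator is of exact order $(nh)^{-1/2}$ in probability.*

The $j$th term of (2) has a bias of order $\gamma_jh_j^r$ and a standard deviation of order at most $\bar\lambda^j/\sqrt{nh_j}$. The first factor decays factorially, whereas the second grows only geometrically. Widening the bandwidth with $j$ makes both series converge.

### 3.3 Minimax risk

Fix $(r,L,a,\underline\sigma,\bar\sigma)$. Let $R(X)=\inf_{\bar\theta}\sup\mathbb E|\bar\theta-\theta|$, where the infimum is over all estimators and the supremum is over all laws satisfying Assumptions 1 and 3. Let $R_n(\kappa)$ be the supremum of $R(X)$ over designs with $n$ rows and $\max_i\ell_i\le\kappa$.

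**Theorem 4 (Rate and constant).** *For every $\kappa\in(0,1)$, the lower and upper limits $C_-(\kappa)$ and $C_+(\kappa)$ of $n^{r/(2r+1)}R_n(\kappa)$ are positive and finite. As $\kappa\to1$,*

$$\log C_\pm(\kappa)=\frac{a^2}{8(2r+1)}\,\frac1{(1-\kappa)^{2r}}+O\Big(\frac1{(1-\kappa)^{2r-1}}\Big).$$

*The upper bounds hold for (2) with $h_j^{2r+1}=\bar\lambda^{2j}/(n\gamma_j^2)$.*

Many covariates thus leave the rate unchanged, and their cost falls on the constant. The cost is eventually severe, which suggests letting $\kappa$ tend to one with $n$.

**Theorem 5 (Consistency threshold).** *Let $X_n$ be any sequence of designs.*

*(i) If $\min_i(1-\ell_i)\ge n^{-o(1)}$, then $R(X_n)\to0$.*

*(ii) If $n-p\le n^{1-\epsilon}$ for some $\epsilon>0$, then $\liminf_n R(X_n)>0$.*

*In particular, if $\min_i(1-\ell_i)\ge n^{-o(1)}(1-p/n)$, then $R(X_n)\to0$ if and only if $\log(n-p)/\log n\to1$.*

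The lower bound in Theorem 4 uses a least favorable design. The one in Theorem 5 holds for every design.

## 4 Examples

### 4.1 Nearly equal leverages

Condition (3) holds exactly for one-way or two-way fixed effects in a balanced layout. It also holds w.p.a.1 for i.i.d. Gaussian covariates with any nonsingular covariance matrix. In that case $\ell_i$ is an affine function of a beta variable, and $\max_i|\ell_i-p/n|=O_p(\sqrt{\log n/n})$.

Suppose that $\mu_i=t$ and that all units have the same outcome law. As $c\downarrow0$, the variance $\Sigma_n$ tends to its known-score value multiplied by

$$\frac{1-\kappa_0}{\sqrt{1-2\kappa_0}}$$

when $\kappa_0<1/2$, and to infinity otherwise. The factor is only $1.06$ at $\kappa_0=1/4$. Pair fixed effects sit exactly at the barrier $\kappa_0=1/2$, where Theorem 3 continues to apply.

### 4.2 Unequal leverages and sample splitting

Some condition like (3) is needed even for a randomized dose. Let $\mu_i=t=0$ and $\sigma=1$. Let $X$ span group dummies, with half of the units in pairs and half in groups of four. Given $|\hat\mu_i|=u$, the density of $T_i$ at zero in the first half is $\sqrt{3/2}\,e^{-u^2/3}$ times that in the second. The maximum likelihood score does not distinguish the halves. If trimming retains only $u^2<0.6$, the population regression in Step 2 overweights the first half throughout the retained range. It is therefore biased whenever $m_i(0)$ takes one value in the first half and another in the second.

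Removing the own observation also does harm. Let $f_i$ and $\tilde f_i$ be the densities of $\mathcal N(\mu_i,\sigma^2)$ and $\mathcal N(\tilde\mu_i,\sigma^2)$. As $h\to0$, inverse weighting by $\tilde f_i(t)$ gives unit $i$ the expected weight

$$\mathbb E\frac{f_i(t)}{\tilde f_i(t)}=\frac1{\sqrt{1-\tau_i^2}}\exp\Big\{\frac{\tau_i^2(\mu_i-t)^2}{2\sigma^2(1-\tau_i^2)}\Big\},\qquad \tau_i<1 .$$

This distortion varies with $\mu_i$, so normalizing the weights does not remove it.

## 5 Conclusion

Under a normal linear dose model, neither the GPS nor the outcome regression has to be estimated consistently for the dose response function to be estimated at the one-dimensional rate. Leverage determines the minimax constant, and with equal leverages the residual degrees of freedom determine whether consistency is possible. The arguments use normality of the dose in an essential way. The limit theorems are pointwise in the dose and the outcome threshold, and we have not proved uniform versions.

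# Appendix

Section A develops two tools: a limit theory for localized sums of dependent Gaussian variables, and bounds for the polynomials $Q_j$. Section B proves Theorems 1–3, and Section C proves Theorems 4 and 5. Since $X$ contains a constant, we take $t=0$. Put $M=I-H$. The letter $C$ denotes a generic constant, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $n^{o(1)}$ denotes a deterministic sequence.

## A Preliminaries

**Lemma A.1.** *Let $g\sim\mathcal N(0,R)$, where $R$ is an $n\times n$ correlation matrix, possibly singular, with $\|R\|\le\lambda$. Let $F=\sum_i\psi_i(g_i)$.*

*(a) $\mathrm{Var}\,F\le\lambda\sum_i\mathrm{Var}\,\psi_i(g_i)$.*

*(b) Let $h\le1$. Suppose each $\psi_i$ is $C^2$, vanishes outside an interval of length $Ch$, and satisfies $|\psi_i^{(l)}|\le bh^{-l}$ for $l\le2$. Then, for all real $x$,*

$$\big|\mathbb Ee^{\mathrm ix(F-\mathbb EF)}-e^{-x^2\mathrm{Var}F/2}\big|\le Cx^2\lambda^{3/2}b^2\sqrt n/h .$$

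**Proof.** (a) This is standard. Let $\alpha_j$ collect the $j$th orthonormal Hermite coefficients of the $\psi_i$. Then $\mathrm{Var}F=\sum_{j\ge1}\alpha_j^\top R^{\circ j}\alpha_j$, where $\circ$ is the entrywise product. By Schur's theorem, $\lambda I-R^{\circ j}=(\lambda I-R)\circ R^{\circ(j-1)}$ is positive semidefinite.

(b) Define $\chi_i(u)=\phi(u)^{-1}\int_u^\infty(\psi_i-\mathbb E\psi_i)\phi$, so that $u\chi_i-\chi_i'=\psi_i-\mathbb E\psi_i$. Mills' inequality gives $|u\chi_i|\le2b$, and hence $|\chi_i'|\le4b$. With $\Phi$ the normal distribution function,

$$\chi_i(u)=\frac{\Phi(u)}{\phi(u)}\int_u^\infty\psi_i\phi-\frac{1-\Phi(u)}{\phi(u)}\int_{-\infty}^u\psi_i\phi .$$

Since $\Phi(u)\phi(y)\le\phi(u)$ for $y>u$, and symmetrically for $y<u$, we get $|\chi_i|\le\int|\psi_i|\le Cbh$.

Put $\Gamma=\sum_{i,l}R_{il}\chi_i(g_i)\psi_l'(g_l)$. Gaussian integration by parts gives $\mathbb E[(F-\mathbb EF)f(F)]=\mathbb E[\Gamma f'(F)]$. In particular, $\mathbb E\Gamma=\mathrm{Var}F$. The characteristic function $\varphi$ of $F-\mathbb EF$ therefore satisfies

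$$|\varphi'(x)+x\varphi(x)\mathrm{Var}F|\le|x|\,\mathrm{sd}(\Gamma).$$

Integrating shows that the difference in (b) is at most $x^2\mathrm{sd}(\Gamma)/2$. Finally, $\partial_i\Gamma=\chi_i'\,(R\psi')_i+\psi_i''\,(R\chi)_i$, so $\|\nabla\Gamma\|\le C\lambda b^2\sqrt n/h$. The Gaussian Poincaré inequality $\mathrm{Var}\,\Gamma\le\lambda\mathbb E\|\nabla\Gamma\|^2$ completes the proof. ∎

For the next lemma, let $\sigma_*$ be either $\sigma$ or $\hat\sigma$, and let $\mathcal G$ be generated by $(\hat\mu,\sigma_*)$. Put $s_i=\sigma_*\sqrt{1-\ell_i}$, and let $f_i^*$ be the density of $\mathcal N(\hat\mu_i,s_i^2)$. Consider $\mathcal G$-measurable numbers $b_i$ and $y_i\in[0,1]$, and $\mathcal G$-measurable $C^2$ functions $w_i$ that vanish outside $[-h,h]$ and satisfy $|w_i^{(l)}|\le b_ih^{-l}$ for $l\le2$. Define

$$Z_i=w_i(T_i)(Y_i-y_i),\qquad \psi_i=w_i\,(m_i-y_i),$$

$$\mathbb Z=\sum_i\Big(Z_i-\int\psi_if_i^*\Big),\qquad \mathbb V=\sum_i\int(\psi_i^2+w_i^2\varsigma_i^2)f_i^* .$$

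**Lemma A.2.** *Let Assumptions 1 and 2(i) hold, and let $h=n^{-\eta+o(1)}$ with $0<\eta<1/4$.*

*(a) There is an event $\mathcal E$, not depending on $(w_i,y_i)$, such that $\Pr(\mathcal E)\to1$ and $\mathbb E[\mathbb Z^2\mathbf 1_{\mathcal E}\mid\mathcal G]\le Ch\sum_ib_i^2$.*

*(b) If w.p.a.1 $\max_ib_i\le n^{o(1)}$ and $\mathbb V\ge n^{1-o(1)}h$, then $\mathbb Z/\sqrt{\mathbb V}\to_d\mathcal N(0,1)$ and $\sum_iZ_i^2/\mathbb V\to_p1$.*

**Proof.** If $\sigma_*=\sigma$, put $\rho=1$. Otherwise let $\rho>0$ be independent of the data with $(n-p)/\rho^2\sim\chi^2_{n-p}$. Define $g$ by $T_i=\hat\mu_i+\rho s_ig_i$. The direction of $MT$ is uniform in the range of $M$ and independent of $(\hat\mu,\hat\sigma)$. In both cases, therefore, $g\sim\mathcal N(0,R)$ independently of $\mathcal G$, where $R_{il}=M_{il}/\sqrt{M_{ii}M_{ll}}$ and $\|R\|\le\lambda$. Since $n-p\ge n/\lambda$, the event

$$\mathcal E=\{|\rho-1|\le n^{-1/2}\log n,\ \ \underline\sigma/2\le\sigma_*\le2\bar\sigma\}$$

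holds w.p.a.1. We assume the bounds on $\sigma_*$ from now on.

(a) Split $\mathbb Z=\mathbb Z_1+\mathbb Z_2$, where $\mathbb Z_1=\sum_iw_i(T_i)(Y_i-m_i(T_i))$. Given $\mathcal G$, the variable $(T_i-\hat\mu_i)/s_i$ is either standard normal or $\sqrt{n-p}$ times a coordinate of a uniform unit vector in $\mathbb R^{n-p}$. Its density is bounded, so $\mathbb E[\mathbb Z_1^2\mid\mathcal G]\le Ch\|b\|^2$.

Put $F(x)=\sum_i\psi_i(\hat\mu_i+xs_ig_i)$, so that $\mathbb Z_2=F(\rho)-\mathbb E[F(1)\mid\mathcal G]$. Lemma A.1(a) gives $\mathrm{Var}(F(1)\mid\mathcal G)\le Ch\|b\|^2$. For $x\in[1/2,2]$, it also gives $\mathrm{Var}(F'(x)\mid\mathcal G)\le C\|b\|^2/h$, while integration by parts gives $|\mathbb E[F'(x)\mid\mathcal G]|\le Ch\sum_ib_i$. Because $nh^3\to\infty$, the conditional $L^2$ norm of $F'(x)$ is at most $Ch\sqrt n\|b\|$. Integrating over $|x-1|\le n^{-1/2}\log n$ yields

$$\mathbb E[(F(\rho)-F(1))^2\mathbf 1_{\mathcal E}\mid\mathcal G]\le C(h\log n)^2\|b\|^2.\tag{4}$$

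This proves (a). The bound on $\mathbb Z_2$ used only that $\psi_i$ is supported on $[-h,h]$ and is $Cb_i/h$-Lipschitz.

(b) Rescale the $w_i$ by a common $\mathcal G$-measurable factor so that $\mathbb V=nh$. W.p.a.1 all $b_i$ are then at most a deterministic $b=n^{o(1)}$. Write $\mathbb V=\mathbb V_1+\mathbb V_2$, where $\mathbb V_2=\sum_i\int\psi_i^2f_i^*$. The bound on $\mathbb Z_2$, applied to $w_i^2\varsigma_i^2$ and to $\psi_i^2$, shows that

$$\sum_i(w_i^2\varsigma_i^2)(T_i)=\mathbb V_1+o_p(nh),\qquad \sum_i\psi_i^2(T_i)=\mathbb V_2+o_p(nh).$$

Also $\mathrm{Var}(\sum_iZ_i^2\mid T)=O_p(b^4nh)$, so $\sum_iZ_i^2/\mathbb V\to_p1$. Given $T$, the summands of $\mathbb Z_1$ are independent, centered and bounded by $b$. Hence

$$\mathbb E[e^{\mathrm ix\mathbb Z_1/\sqrt{nh}}\mid T]=e^{-x^2\mathbb V_1/(2nh)}+o_p(1).\tag{5}$$

We next show that $\mathrm{Var}(F(1)\mid\mathcal G)=\mathbb V_2+o_p(nh)$. Put $T_i^*=\hat\mu_i+s_ig_i$. Let $\Gamma_{il}$ be the conditional covariance of $\psi_i(T_i^*)$ and $\psi_l(T_l^*)$, and let $\alpha_i=\mathbb E[g_i\psi_i(T_i^*)\mid\mathcal G]=O(bh)$. Then $\sum_i\Gamma_{ii}=\mathbb V_2+O(nb^2h^2)$, and $|\sum_{i\ne l}R_{il}\alpha_i\alpha_l|\le\lambda\|\alpha\|^2=O(nb^2h^2)$. Note that $\sum_lR_{il}^2\le\lambda$. There are two kinds of pairs $i\neq l$.

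- If $|R_{il}|\le1/2$, the density of $(g_i,g_l)$ equals $\phi(u)\phi(v)(1+R_{il}uv)+O(R_{il}^2)$ uniformly. Thus $\Gamma_{il}-R_{il}\alpha_i\alpha_l=O(R_{il}^2b^2h^2)$.
- There are at most $4\lambda n$ other pairs. For them the same difference is at most $Cb^2\{h^2+\Pr(|T_i^*|\vee|T_l^*|\le h\mid\mathcal G)\}$ in absolute value. Given $\sigma_*$, we have $T^*\sim\mathcal N(\mu,\sigma^2H+\sigma_*^2M)$, so this probability has mean $O(h^2)$.

The total error is $O_p(nb^2h^2)=o_p(nh)$, as claimed.

Since $b^2/(\sqrt nh^2)\to0$, Lemma A.1(b) and (4) now give

$$\mathbb E[e^{\mathrm ix\mathbb Z_2/\sqrt{nh}}\mid\mathcal G]=e^{-x^2\mathbb V_2/(2nh)}+o_p(1).$$

Here $\mathbb Z_2$ is a function of $T$, and $\mathbb V_1$ is $\mathcal G$-measurable. Combining with (5) gives $\mathbb Ee^{\mathrm ix\mathbb Z/\sqrt{nh}}\to e^{-x^2/2}$. ∎

In the next two lemmas, $C$ does not depend on $j$, $h$, $n$ or $\lambda\ge1$.

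**Lemma A.3.** *Let $|u|\le a$, $\tau^2\le\lambda$ and $Z\sim\mathcal N(u,\tau^2)$. Then*

$$|P_j(u)|\le C\gamma_j,\qquad \mathbb EQ_j(Z;\tau)=P_j(u),\qquad \mathbb EQ_j(Z;\tau)^2\le C\bar\lambda^{2j}.$$

*Moreover, for $l\le2$ and all real $z$,*

$$|Q_j^{(l)}(z;\tau)|\le C^{j+1}\big(\lambda^j+z^{2j}/j!\big).\tag{6}$$

**Proof.** With $u=a\cos\vartheta$ we have $e^{u^2/2}=e^{a^2/4}\exp\{(a^2/4)\cos2\vartheta\}$. Expanding the exponential in $e^{\pm2\mathrm i\vartheta}$ gives

$$0<c_j\le C\sum_{l\ge0}\frac{(a^2/8)^{j+2l}}{l!\,(j+l)!}\le C\gamma_j .$$

Write $Z=u+\tau\xi$. The Hermite polynomials satisfy $\mathrm{He}_l(x)=\mathbb E(x+\mathrm i\xi)^l$, so Taylor's formula gives

$$Q_j(Z;\tau)=\sum_l\tau^lP_j^{(l)}(u)\,\mathrm{He}_l(\xi)/l! .$$

The mean is therefore $P_j(u)$, and the second moment is $\sum_l\tau^{2l}P_j^{(l)}(u)^2/l!$.

The polynomial $P_j^{(2j-l)}$ has $l$ roots, all in $[-a,a]$, and its leading coefficient is at most $c_j(2/a)^{2j}(2j)!/l!$. On $[-a,a]$ it is bounded by $(2a)^l$ times that number. Using $(2j)!/(2j-l)!\le(2j)^l$, we obtain

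$$\mathbb EQ_j^2\le c_j^2(2/a)^{4j}(2j)!\,\lambda^{2j}\sum_l\frac{(8a^2j/\lambda)^l}{l!^2}\le C4^{-j}\binom{2j}j\lambda^{2j}e^{4a\sqrt{2j/\lambda}} .$$

The third claim follows from $4a\sqrt{2j/\lambda}\le4a^2+2j/\lambda$.

Factoring $P_j$ in the same way gives $|P_j^{(l)}(z)|\le C^{j+1}(1+|z|)^{2j}/j!$ for complex $z$ and $l\le2$. Then (6) follows from $\mathbb E\xi^{2j}\le2^jj!$. ∎

Put $u_i=\mu_i/\sigma$ and

$$A_j(h,s)=\frac sn\sum_iQ_j(\tilde\mu_i/s;\tau_i)K_h(T_i)Y_i,\qquad \theta_j=\frac1n\sum_iP_j(u_i)\phi(u_i)m_i(0).$$

Under Assumption 3, $\theta=\sum_j\theta_j$ and $|\theta_j|\le C\gamma_j$. The estimator (2) is the sum of the $A_j(h_j,\check\sigma)$. The choice of $J$ ensures that $C^J=n^{o(1)}$ for every fixed $C$, and that $\sum_{j>J}\gamma_j=o(1/n)$.

**Lemma A.4.** *Let Assumptions 1 and 3 hold, let $\max_i\ell_i\le1-1/\lambda$, and let $0<h\le1$. Write $A_j=A_j(h,\sigma)$. Then*

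*(a) $|\mathbb EA_j-\theta_j|\le C\gamma_jh^r$;*

*(b) $\mathbb E\,\mathrm{Var}(A_j\mid\hat\mu)\le C\lambda\bar\lambda^{2j}/(nh)$;*

*(c) $\mathrm{sd}(\mathbb E[A_j\mid\hat\mu])+\mathbb E|A_j(h,\check\sigma)-A_j|\le(C\lambda)^{j+3}n^{-1/2}h^{-1/4}$.*

**Proof.** Since $\tilde\mu_i$ and $T_i$ are independent, $\mathbb EA_j=n^{-1}\sum_i\sigma P_j(u_i)\int K_hm_if_i$, where $f_i$ is the density of $T_i$. A Taylor expansion of $m_if_i$ gives (a).

By the same independence, $\mathbb E[Q_j(\tilde\mu_i/\sigma;\tau_i)^2K_h(T_i)^2]\le C\bar\lambda^{2j}/h$. The summands of $A_j$ are independent given $T$. Given $\hat\mu$, the $i$th summand of $\mathbb E[A_j\mid T]$ is a function of $T_i$ alone, so Lemma A.1(a) applies to that sum. The law of total variance gives (b).

For (c), define

$$\Lambda_{ij}=(1+|\tilde\mu_i|)\sup_{\underline\sigma\le s\le\bar\sigma}\big(|Q_j|+|Q_j'|\big)(\tilde\mu_i/s;\tau_i).$$

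By (6) and Gaussian moment bounds, $\|\Lambda_{ij}\|_4\le(C\lambda)^{j+1}$. Write $\mathbb E[A_j\mid\hat\mu]=n^{-1}\sum_iG_i(\hat\mu_i)$. The log conditional density of $T_i$ has derivative $(T_i-\tilde\mu_i)/\sigma^2$ in $\hat\mu_i$, and the density is at most $C\sqrt\lambda$. Differentiating under the integral and using Hölder's inequality gives

$$|G_i'(\hat\mu_i)|\le C\lambda\,\mathbb E[\Lambda_{ij}|K_h(T_i)|\mid\hat\mu]\le C\lambda^2h^{-1/4}\,\mathbb E[\Lambda_{ij}^4\mid\hat\mu]^{1/4}.$$

The Poincaré inequality for $\hat\mu\sim\mathcal N(\mu,\sigma^2H)$ now bounds the first term in (c). For the second,

$$|A_j(h,\check\sigma)-A_j|\le C|\check\sigma-\sigma|\,\frac1n\sum_i\Lambda_{ij}|K_h(T_i)| .$$

Apply Hölder's inequality with $\|\check\sigma-\sigma\|_4\le C\sqrt{\lambda/n}$ and $\|K_h(T_i)\|_{4/3}\le Ch^{-1/4}$, using the independence of $\Lambda_{ij}$ and $T_i$. ∎

## B Limit Distributions

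### B.1 Proof of Theorem 1

*The law of the generated regressor.* The variable $\hat s$ is independent of $\hat\mu$ and tends to $s_0$ in probability. We condition on it, and may assume that $\bar v=\phi(0)/\hat s$ is bounded and exceeds $c$ by a fixed margin. Write $\hat V_i=v(\hat\mu_i)$, where $v(u)=\phi(u/\hat s)/\hat s$. The correlation matrix of $\hat\mu$ has norm at most $1/\min_i\ell_i\le C$. Thus Lemma A.1(a) applies to sums of functions of the $\hat V_i$.

Let $\nu$ be the average of the laws of the $\hat V_i$, and let $\hat\nu$ be their empirical law. Let $q_i(u)$ be the sum of the values of the density of $\hat\mu_i$ at $u$ and $-u$. Define $\bar m$ by

$$\bar m(v(u))=\sum_im_i(0)q_i(u)\Big/\sum_iq_i(u).$$

For bounded $G$, the average below has mean zero by construction. Hence

$$\Big\|\frac1n\sum_i\{m_i(0)-\bar m(\hat V_i)\}G(\hat V_i)\Big\|_2^2\le\frac Cn\int G^2d\nu.\tag{7}$$

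The $q_i$ have uniformly bounded derivatives of each order. At least half of the $\mu_i$ are bounded, so $n^{-1}\sum_iq_i$ is bounded below on compact sets. Therefore $f=\bar m\circ v$ is even, with four uniformly bounded derivatives on compact sets. Applying the identity $f'(u)/u=\int_0^1f''(xu)\,dx$ twice shows that $f$ has two bounded derivatives as a function of $u^2=-2\hat s^2\log(v/\bar v)$. So $\bar m''$ is bounded on $[c/2,\bar v]$.

On that interval the density of $\nu$ is of exact order $(\bar v-v)^{-1/2}$, and it is Lipschitz away from $\bar v$. With $d(x)=(\bar v-x+h)^{-1/2}$, we have $\nu[x-h,x+h]\asymp h\,d(x)$.

*Local moments.* For $x\in[c,\bar v]$, put $z(s,v)=(1,s/h,(v-x)/h)^\top$ and $z_i=z(T_i,\hat V_i)$. Define

$$\hat S(x)=\frac1n\sum_iK_h(T_i)K_h(\hat V_i-x)z_iz_i^\top,\qquad S(x)=\iint K_h(s)K_h(v-x)zz^\top v\,ds\,\nu(dv),$$

$$\hat A(x)=\frac1n\sum_iK_h(T_i)K_h(\hat V_i-x)z_i\{Y_i-\bar m(\hat V_i)\}.$$

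Restricting the integral to $v\in[x-h,x]$ shows that $S(x)\succeq C^{-1}d(x)I$. Also $\|S\|+h\|S'\|\le Cd$. We claim that, for $U=\hat A$ and for $U=\hat S-S$,

$$\mathbb E\big[\{\|U(x)\|^2+h^2\|U'(x)\|^2\}\mathbf 1_{\mathcal E}\big]\le Ch^2d(x)^2.\tag{8}$$

Each entry of $\hat A$ or $h\hat A'$ has the form

$$\frac1{nh^2}\sum_ik_1(T_i/h)\,k_2\big((\hat V_i-x)/h\big)\{Y_i-\bar m(\hat V_i)\},$$

where $k_1$ is $C^2$, $k_2$ is bounded, and both are supported on $[-1,1]$. Apply Lemma A.2(a) with $\sigma_*=\hat\sigma$. The mean square deviation from the centering is at most $Cd/(nh^2)\le Ch^2d^2$. By (3), $\hat f_i(0)=\hat V_i+o((nh)^{-1/2})$ uniformly in $i$, so the centering equals

$$\frac1{nh}\sum_ik_2\big((\hat V_i-x)/h\big)\Big[\hat V_i\{m_i(0)-\bar m(\hat V_i)\}\int k_1+O(h)\Big].$$

Its leading part has mean square at most $Cd/(nh)$ by (7). The rest has mean square at most $Ch^2d^2$ by Lemma A.1(a). For $\hat S$, repeat the argument with the outcome equal to one and $y_i=0$. The leading part of the centering then has mean $S$, or $hS'$ for the derivative, and variance at most $Cd/(nh)$. This proves (8).

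*Linearization.* Partition $[c,\bar v]$ into $O(1/h)$ intervals $I_l$ of length of order $h$. On each, $d$ varies by a bounded factor. Put $U_l=\sup_{I_l}(\|\hat A\|+\|\hat S-S\|)/d$. The inequality $\sup_{I_l}\|U\|^2\le C\int_{I_l}(\|U\|^2/h+h\|U'\|^2)$ and (8) give $\mathbb E[U_l^2\mathbf 1_{\mathcal E}]\le Ch^2$. In particular, $\max_lU_l\to_p0$.

Local linear regression reproduces affine functions. Hence, w.p.a.1 and uniformly over $l$ and $x\in I_l$,

$$\hat m(0,x)-\bar m(x)=\Psi(x)+O(h^2+U_l^2),\qquad \Psi=e_1^\top S^{-1}\hat A .$$

By Chebyshev's inequality, $\hat\nu(I_l)\le2\nu(I_l)$ for all $l$, except with probability $O(1/(nh^2))$. The remainder therefore has $\hat\nu$-integral $O_p(h^2)$.

Next put $E(x)=(\hat\nu-\nu)[x,\bar v]$, so that $\|E(x)\|_2\le Cn^{-1/2}$. By (8), $\|\Psi(x)\mathbf 1_{\mathcal E}\|_2+\|\Psi'(x)\mathbf 1_{\mathcal E}\|_2\le C$. Thus

$$\int_{[c,\bar v]}\Psi\,d(\hat\nu-\nu)=\Psi(c)E(c)+\int_c^{\bar v}\Psi'E=O_p(n^{-1/2}).$$

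Finally, (7) gives $\int\pi\bar m\,d\hat\nu=\theta^*+O_p(n^{-1/2})$. Since $k$ is symmetric, $S_{12}=S_{23}=0$. We conclude that

$$\hat\theta-\theta^*=\frac1n\sum_iK_h(T_i)\,\omega(\hat V_i)\{Y_i-\bar m(\hat V_i)\}+O_p(h^2+n^{-1/2}),$$

where

$$\omega(v)=\int_c^{\bar v}e_1^\top S(x)^{-1}\big(1,0,(v-x)/h\big)^\top K_h(v-x)\,\nu(dx).$$

*The limit.* The bounds on $S$ and $\nu$ show that $\omega$ is uniformly bounded, and it vanishes below $c-h$. Away from $\bar v$, the matrix $S(x)$ is diagonal up to $O(h)$, with first entry $x$ times the density of $\nu$. Hence $\omega(v)=1/v+O(h)$ on compact subsets of $(c,\bar v)$.

Apply Lemma A.2(b) with $w_i(s)=\omega(\hat V_i)k(s/h)$ and $y_i=\bar m(\hat V_i)$. Divided by $nh$, the centering is

$$\frac1n\sum_i\omega(\hat V_i)\hat V_i\{m_i(0)-\bar m(\hat V_i)\}+O(h^2)+o((nh)^{-1/2}),$$

which is $o_p((nh)^{-1/2})$ by (7). Moreover,

$$\frac{\mathbb V}{nh}=\int k^2\cdot\frac1n\sum_i\omega(\hat V_i)^2\hat V_i\big[\varsigma_i^2(0)+\{m_i(0)-\bar m(\hat V_i)\}^2\big]+o(1).$$

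By Lemma A.1(a), this average may be replaced by its mean. Small neighborhoods of $c$ and $\bar v$ have small $\nu$-mass, so $\omega(v)$ may be replaced by $\pi(v)/v$. Replacing $(\ell_i,\hat s)$ by $(\kappa_0,s_0)$ changes the functions $q_i$ and $v$ by $o(1)$ uniformly. Thus $\mathbb V/(nh)=\Sigma_n+o_p(1)$. Assumption 2(ii) keeps $\Sigma_n$ away from zero, and the theorem follows. ∎

### B.2 Proof of Theorem 2

Use Lemma A.2(b) with $\sigma_*=\hat\sigma$, $y_i=0$ and $w_i(s)=k(s/h)W_i/\hat f_i(0)$, so that $Z_i=hB_i$. W.p.a.1 the $\hat f_i$ and their derivatives are uniformly bounded. Hence $\mathbb V\ge C^{-1}h\sum_iW_i^2-O(nh^2)\ge C^{-1}nh$. The centering is $h\sum_iW_im_i(0)+O(nh^{r+1})$, and $nh^{r+1}=o(\sqrt{nh})$. ∎

### B.3 Proof of Theorem 3

Note that $h_J=n^{-\eta+o(1)}\to0$. Let $D_i^0$ be $D_i$ with $\sigma$ in place of $\check\sigma$. Summing Lemma A.4(a) and (c) over $j\le J$ gives

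$$\tilde\theta-\theta=\frac1n\sum_i\big(D_i^0-\mathbb E[D_i^0\mid\hat\mu]\big)+O(h^r)+O_p(n^{-1/2+o(1)}h^{-1/4}).$$

Both remainders are $o_p((nh)^{-1/2})$. The bound $|D_i-D_i^0|\le C|\check\sigma-\sigma|\sum_j\Lambda_{ij}|K_{h_j}(T_i)|$ also gives $\sum_i(D_i-D_i^0)^2=o_p(n/h)$.

We apply Lemma A.2(b) to $Z_i=hD_i^0$, with $\sigma_*=\sigma$, $y_i=0$, bandwidth $h_J$, and

$$w_i(s)=h\sigma\sum_{j\le J}Q_j\Big(\frac{\hat\mu_i-\ell_is}{\sigma(1-\ell_i)};\tau_i\Big)K_{h_j}(s).$$

W.p.a.1, $\max_i|\hat\mu_i|\le C\sqrt{\log n}$. For $j\le J$ we have $(C\log n)^j/j!\le(Ce\log n/J)^J=n^{o(1)}$. So (6) gives $b_i\le n^{o(1)}$. It remains to show that $\mathbb V=h^2\sum_i\mathbb E[(D_i^0)^2\mid\hat\mu]$ is of exact order $nh$.

Lemma A.3 gives $\|D_i^0\|_2\le C\sum_j\bar\lambda^jh_j^{-1/2}\le Ch^{-1/2}$. For the reverse bound, put $\bar K_i=\sum_{j\le J}P_j(u_i)K_{h_j}$. Assumptions 2(ii) and 3, with Jensen's inequality in $\tilde\mu_i$, give $\mathbb E(D_i^0)^2\ge C^{-1}\int\bar K_i^2$. For a large fixed $j_0$,

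$$\int_{|s|\le h_{j_0}}\bar K_i\ge\sqrt{2\pi}-C\sum_{j>j_0}\gamma_j\ge1 .$$

The Cauchy–Schwarz inequality then gives $\int\bar K_i^2\ge1/(2h_{j_0})$. Thus $\mathbb E\mathbb V\asymp nh$.

The $i$th term of $\mathbb V$ is a function of $\hat\mu_i$. Differentiating as in Lemma A.4(c) bounds its derivative by $C\,\mathbb E[(\sum_{j\le J}\Lambda_{ij})^2\mid\hat\mu]$, which has $L^2$ norm $n^{o(1)}$. By the Poincaré inequality, $\mathrm{sd}(\mathbb V)\le n^{1/2+o(1)}=o(nh)$. ∎

## C Minimax Bounds

### C.1 Upper bounds in Theorems 4 and 5

Fix $\kappa$ and put $y=a^2\bar\lambda^{2r}/8$. The bandwidths in Theorem 4 satisfy $h_j\ge C^{-1}n^{-1/(2r+1)}$ and

$$\gamma_jh_j^r=\frac{\bar\lambda^j}{\sqrt{nh_j}}=n^{-r/(2r+1)}\Big(\frac{y^j}{j!}\Big)^{1/(2r+1)} .$$

A term omitted because $h_j>1$ costs $|\theta_j|\le C\gamma_jh_j^r$. The bounds in Lemma A.4(c) sum to $n^{-1/2+1/(8r+4)+o(1)}=o(n^{-r/(2r+1)})$. Therefore

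$$C_+(\kappa)\le C\sqrt\lambda\sum_{j\ge0}\Big(\frac{y^j}{j!}\Big)^{1/(2r+1)}\le C\sqrt\lambda\,(1+y)\,e^{y/(2r+1)} .$$

The last step uses $y^j/j!\le e^y$ for all $j$, and $y^j/j!\le2^{-j}$ for $j\ge2ey$. Since $\bar\lambda^{2r}=\lambda^{2r}+O(\lambda^{2r-1})$, the upper bound in Theorem 4 follows.

For Theorem 5(i), use $\sum_{j\le j_0}A_j(h,\check\sigma)$ with $j_0$ and $h$ fixed. Lemma A.4 with $\lambda=n^{o(1)}$ gives $\limsup_nR(X_n)\le Ch^r+C\sum_{j>j_0}\gamma_j$. Now let $h\to0$ and $j_0\to\infty$. ∎

### C.2 Lower bound in Theorem 4

Rescaling the dose changes only $L$, so we take $\sigma=1$. We use Le Cam's bound in the following form. Suppose two priors, indexed by $\pm$, induce data laws at total variation distance at most $1/2$. If $\pm(\theta-1/2)\ge\epsilon_n$ with prior probability tending to one, then the minimax risk is at least $(1/4-o(1))\epsilon_n$.

The design containing only a constant gives ordinary nonparametric regression, where the pointwise rate $n^{-r/(2r+1)}$ cannot be improved (Stone, 1980). So $C_-(\kappa)>0$ for every $\kappa$. Assume from now on that $\lambda\ge3$.

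*A moment-matching perturbation.* Let $G$ be the equal mixture of a point mass at zero and the law of $a\cos\vartheta$, with $\vartheta$ uniform on $[0,\pi]$. Fix $j\ge1$ and put $\zeta(u)=\mathsf C_{2j}(u/a)\mathbf 1\{u\ne0\}$. The moments $\mathsf M_l=\int u^l\zeta\,dG$ all vanish, except for

$$\mathsf M_{2j+2l}=\tfrac12(a/2)^{2j+2l}\binom{2j+2l}l,\qquad l\ge0 .$$

Expanding $1/\phi$ in its power series gives

$$\int\frac\zeta\phi\,dG\ge\frac{\sqrt{2\pi}\,\mathsf M_{2j}}{2^jj!}\ge\gamma_j.\tag{9}$$

Let $\psi$ be smooth and supported on $[-1,1]$, with $0\le\psi\le\psi(0)=1$. For $h\le1$, define

$$m^\pm(s;u)=\frac12\pm\delta h^r\psi(s/h)\frac{\zeta(u)}{\phi(s-u)}.\tag{10}$$

For a small $\delta$ depending only on $(a,r,L)$, Bernoulli outcomes with these means satisfy Assumption 1.

*The design and the priors.* Put $N=\lfloor\lambda\rfloor-1$ and $\tau^2=N-1$. Form $\lfloor n/N\rfloor$ blocks of $N$ units. Let $X$ span the constants and all within-block contrasts. Its leverages are at most $1-1/N+1/n$, which is below $\kappa$ for large $n$.

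Draw $u\sim G$ independently for each block. Give the first unit of the block the mean dose $u$ and the outcome mean (10). Give the other units of the block the mean dose $-u/(N-1)$. Units outside the blocks have mean dose zero. All remaining outcomes are Bernoulli$(1/2)$. By (9) and the law of large numbers, $\pm(\theta-1/2)\ge\delta h^r\gamma_j/(2N)$ w.p.a.1.

*The distance.* A sufficient statistic for a block is $(s,y,x)$. Here $(s,y)$ is the first unit's dose and outcome, and $x\sim\mathcal N(u,\tau^2)$ is minus the sum of the other doses. Let $\phi_\tau$ be the $\mathcal N(0,\tau^2)$ density. The two mixture densities are

$$\frac12\int\phi(s-u)\phi_\tau(x-u)\,dG\ \pm\ (2y-1)\,\delta h^r\psi(s/h)\int\zeta(u)\phi_\tau(x-u)\,dG .$$

The first integral is at least $\phi(s)\phi_\tau(x)/2$. Also $\int\phi_\tau(x-u)\phi_\tau(x-u')/\phi_\tau(x)\,dx=e^{uu'/\tau^2}$. The squared Hellinger distance for one block is therefore at most $Ch^{2r+1}\sum_l\mathsf M_l^2/(l!\,\tau^{2l})$.

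Now $(2j+2l)!\,(2j)!/(2j+l)!^2\le\binom{2l}l\le4^l$, and $(2j)!\ge4^jj!^2/(2j+1)$. Hence

$$\sum_l\frac{\mathsf M_l^2}{l!\,\tau^{2l}}\le\frac{(a/2\tau)^{4j}}{(2j)!}\sum_l\frac{4^l(a/2\tau)^{4l}}{l!^2}\le Cj\,\gamma_j^2\,\tau^{-4j}.$$

Choose $h^{2r+1}=\tau^{4j}/(C'nj\gamma_j^2)$ with $C'$ a large constant. Then $h\le1$ for large $n$, and the total variation distance for the whole sample is at most $1/2$. With $y_0=a^2\tau^{4r}/8$, Le Cam's bound gives

$$C_-(\kappa)\ge\frac1{CNj}\Big(\frac{y_0^{\,j}}{j!}\Big)^{1/(2r+1)} .$$

Take $j=\lceil y_0\rceil$. Stirling's formula gives $\log C_-(\kappa)\ge y_0/(2r+1)-O(\log\lambda)$. Since $\tau^2=\lambda+O(1)$, this matches the upper bound. ∎

### C.3 Lower bound in Theorem 5

We use the reweighting lemma of Cohen et al. (2015):

> For any $n\times d$ matrix $A$ and any $\alpha>0$, there is a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $d/\alpha$ of which differ from one, such that the projection $\Pi$ on the column space of $\Omega A$ has all diagonal entries at most $\alpha$.

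Apply it with $\alpha=n^{-\epsilon/2}$, taking the columns of $A$ to be a basis of the orthogonal complement of $X$. The set $\mathcal A=\{i:\Omega_{ii}=1\}$ has $n-o(n)$ elements. Every row and column of $\Delta=\Omega\Pi$ has squared norm at most $\alpha$.

Fix an integer $j>2/\epsilon$. Construct $G$, $\zeta$ and (10) as before, with $a/2$ in place of $a$ and with $h=1$. Draw $u_1,\dots,u_n$ independently from $G$, and set $\sigma=1$ and

$$\mu=\Omega(I-\Pi)u=\Omega u-\Delta u .$$

Then $A^\top\mu=0$, so $\mu$ lies in the column space of $X$. Hoeffding's inequality gives $\max_i|(\Delta u)_i|\le a/2$ w.p.a.1. Thus Assumption 3 holds with prior probability tending to one, and conditioning on it changes the data laws by $o(1)$.

Give unit $i\in\mathcal A$ a Bernoulli outcome with mean $m^\pm(\cdot\,;u_i)$, and give the other units Bernoulli$(1/2)$ outcomes. By (9), $\pm(\theta-1/2)$ converges in probability to a positive constant.

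To bound the total variation distance, switch the signs one unit at a time. Fix $i\in\mathcal A$ and condition on $(u_l)_{l\ne i}$. Write $\mu=\mu^0+u_iw$, where $w=e_i-\Delta e_i$. Given $T$, the laws of the other outcomes do not involve $u_i$. The switch at $i$ therefore costs at most

$$2\delta\int\psi(T_i)\Big|\int\frac{\zeta(u)}{\phi(T_i-u)}\prod_{l=1}^n\phi(T_l-\mu_l^0-uw_l)\,dG(u)\Big|\,dT .$$

Substitute $\varepsilon=T-\mu^0$ and use $\psi/\phi\le C$. After averaging over $(u_l)_{l\ne i}$, the cost is at most

$$C\,\mathbb E\Big|\int\zeta(u)\,e^{u\xi+u^2b}\,dG(u)\Big|,$$

where $\varepsilon\sim\mathcal N(0,I)$ and

$$\xi=-(\Delta e_i)^\top\varepsilon+\sum_{l\ne i}\Delta_{il}u_l,\qquad b=\frac{1-\|w\|^2}2=\Pi_{ii}-\frac{\|\Delta e_i\|^2}2 .$$

Here $|b|\le\alpha$, and $\xi$ is sub-Gaussian with variance proxy $C\alpha$. The measure $\zeta\,dG$ annihilates polynomials of degree below $2j$. Taylor's theorem in $u$ therefore bounds the inner integral by $C(|\xi|+\sqrt\alpha)^{2j}e^{a|\xi|}$, whose mean is $O(\alpha^j)$.

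The total variation distance is thus $O(n\alpha^j)=o(1)$, and Le Cam's bound proves (ii). The argument applies along any subsequence, which together with (i) gives the final equivalence in the theorem. ∎
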